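\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hE}{\widehat{E}}

\begin{document}

\title{\textbf{Relaxed Optimal Control of a G-SDE with Delay: Two Counterexamples and a Short Proof of a Corrected Theorem}}
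\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kebiri and Elgroud state that the strict and relaxed control problems for a stochastic differential delay equation driven by G-Brownian motion (G-SDDE) have the same value, and that an adapted relaxed control attains it. We show that both assertions are false, and we give a short proof of a corrected theorem. The data are bounded, Lipschitz in the state and continuous in the control. An optimal relaxed control then exists in a weak formulation. Its cost equals the strict value, and the value over adapted relaxed controls compatible with the delay, in two cases: when the $d\langle B\rangle$ term is uncontrolled, and when only the state is delayed.
\end{abstract}

\section{Introduction}\label{sec:1}

Relaxation is the usual way to obtain optimal controls without convexity. For diffusions it was developed by Fleming and Nisio \cite{FN} and by El Karoui et al.\ \cite{EK}. Fischer and Reiss \cite{FR} treated a delay in the state. A delay in the control imposes a compatibility condition on relaxed controls. For deterministic systems this condition goes back to Warga, and it was studied by Rosenblueth and Vinter \cite{RV} and by Rosenblueth \cite{Ro}.

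Peng \cite{Pe} introduced G-Brownian motion as a model of uncertain volatility. Redjil and Choutri \cite{RC} stated a relaxation theorem in this framework. Elgroud et al.\ \cite{EB} considered neutral equations, and Kebiri and Elgroud \cite{KE} considered the G-SDDE
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dX(t)&=b(t,X(t),X(t-\tau),u(t),u(t-\tau))\,dt\\
&\quad+\gamma(t,X(t),X(t-\tau),u(t),u(t-\tau))\,d\langle B\rangle_t\\
&\quad+\sigma(t,X(t),X(t-\tau))\,dB_t,\qquad t\in[0,T],\\
X(t)&=\eta(t),\qquad t\in[-\tau,0],
\end{aligned}\right.
\end{equation}
where $0<\tau<T$, with the cost
\begin{equation}\label{eq:cost}
J(u)=\sup_{\PP\in\cP}E^{\PP}\Big[\int_0^T\cL(t,X(t),X(t-\tau),u(t),u(t-\tau))\,dt+\Psi(X(T))\Big].
\end{equation}
Their main result \cite[Theorem 17]{KE} asserts that $J$ has the same infimum over the strict controls $\cU$ and the adapted relaxed controls $\cR$, and that the infimum over $\cR$ is attained.

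\emph{That statement cannot be proved at full strength, because both of its assertions are false.} The two infima can differ even for compatible controls, since the volatility can react to a delayed control (Proposition \ref{prop:gap}). The relaxed infimum need not be attained, even when there is no delay (Proposition \ref{prop:nomin}). The second example also applies to the existence assertion of \cite{RC}.

We prove the following instead (Theorem \ref{thm:main}). Let the data be bounded and Lipschitz in the state, as in \cite{KE}, and continuous in the control. Then a minimizer exists among \emph{weak} relaxed controls, which need not be functions of $B$. Suppose in addition that $\gamma$ is uncontrolled or that only the state is delayed. Then this minimum equals the infimum over $\cU$ and the infimum over the compatible elements of $\cR$. Section \ref{sec:5} shows that none of these amendments can simply be omitted.

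The argument of \cite{RC,KE} applies the classical stability and existence theorems under each $\PP$, and then tries to exchange limits with the supremum over $\PP$. We use neither theorem. A single Gronwall estimate replaces the cost by a continuous function of the noise and the control, and the chattering is then done path by path. These two steps give the equality of the strict and relaxed values. Existence follows from compactness in the Hausdorff metric, a form of Peng's compactness theorem for sublinear expectations \cite{Pe2}. A finite backward induction shows that, in the two cases above, weak controls do not lower the value.

Section \ref{sec:2} fixes the setting, and Section \ref{sec:3} defines the relaxed controls. Section \ref{sec:4} proves the corrected theorem. Section \ref{sec:5} contains the counterexamples and does not depend on Section \ref{sec:4}.

\section{Preliminaries and formulation of the problem}\label{sec:2}

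Let $\Omega$ be the space of continuous paths $\R_+\to\R^m$ starting at $0$, with canonical process $B$ and natural filtration $(\cF_t)$. Let $\Sigma$ be a nonempty compact convex set of nonnegative symmetric $m\times m$ matrices. Let $\cP$ be the set of laws under which $B$ is a martingale and $\langle B\rangle$ is absolutely continuous with density in $\Sigma$. This set is tight. The functional $\hE=\sup_{\PP\in\cP}E^\PP$ extends the G-expectation associated with $G(M)=\frac12\sup_{a\in\Sigma}\operatorname{tr}(aM)$; see \cite[Remark 3.6]{DNS}. We fix a $\Sigma$-valued $(\cF_t)$-progressive process $\hat a$ such that $d\langle B\rangle_t=\hat a_t\,dt$ under every $\PP\in\cP$; see \cite{STZ}.

We use two properties of $\cP$, valid for $\PP\in\cP$ and $s\ge0$ \cite[Proposition 3.1]{NvH}.
\begin{description}
\item[Conditioning.] The conditional law of $B_{s+\cdot}-B_s$ given $\cF_s$ belongs to $\cP$, $\PP$-a.s.
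\item[Pasting.] A law that agrees with $\PP$ on $\cF_s$, and for which this conditional law is a $\cP$-valued $\cF_s$-measurable kernel, belongs to $\cP$.
\end{description}

Write $\cN^\PP(\cG)$ for the subsets of $\PP$-null sets of a $\sigma$-algebra $\cG$, and $\cN_\cP$ for the sets that are negligible under every $\PP\in\cP$. The filtration of \cite{KE} is
\[
\widehat\cF_t=\bigcap_{\PP\in\cP}\big(\cF_{t+}\vee\cN^\PP(\cF_{t+})\vee\cN_\cP\big).
\]
Put $\cG_s=\cF_s\vee\bigvee_{r<s}\widehat\cF_r$. The inclusion $\cG_s\subset\cF_s\vee\cN^\PP(\cF_s)\vee\cN_\cP$ gives the following.

\begin{remark}\label{rem:version}
Let $\PP\in\cP$, and let $Y$ be $\cG_s$-measurable with values in a Polish space. There is an $\cF_s$-measurable $Y^\PP$ that equals $Y$ almost surely under every $\PP'\in\cP$ agreeing with $\PP$ on $\cF_s$.
\end{remark}

We also need a standard selection theorem.

\begin{lemma}[{\cite[Proposition 7.33]{BS}}]\label{lem:select}
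Let $S$ be metrizable and $K$ compact metrizable. Let $D\subset S\times K$ be closed with nonempty sections $D_x$, and let $v:D\to\R$ be lower semicontinuous. Then $x\mapsto\min_{y\in D_x}v(x,y)$ is lower semicontinuous, and a minimizer can be chosen as a Borel function of $x$.
\end{lemma}

The action space $\A$ is a compact metric space, and $\eta\in C([-\tau,0];\R^n)$. We write $z=(x,y)\in\R^{2n}$ for the present and delayed states, $Z(t)=(X(t),X(t-\tau))$, and $\xi=(\xi_1,\xi_2)\in\A^2$ for the present and delayed actions. The values of $\gamma$ are linear maps from symmetric matrices to $\R^n$. All data are Borel, and we assume the following throughout.
\begin{description}
\item[$(A_1)$] $b,\gamma,\sigma$ are bounded, and Lipschitz in $z$ uniformly in $(t,\xi)$.
\item[$(A_2)$] $\cL,\Psi$ are bounded, and Lipschitz in the state uniformly in $(t,\xi)$.
\item[$(A_3)$] $b,\gamma,\cL$ are continuous in $\xi$.
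\end{description}
The first two are the assumptions of \cite{KE}. The third is not listed there, but it is needed for the weak convergence of controls used there.

The set $\cU$ of strict controls consists of all $\A$-valued $(\widehat\cF_t)$-progressive processes on $[0,T]$. No quasi-continuity is required: \eqref{eq:state} is solved as an It\^o equation under each $\PP$. On $[-\tau,0)$ the control is a prescribed Borel function. After substituting this function into the coefficients, we may assume that it is a constant $\xi_*\in\A$.

\section{Relaxed and weak relaxed controls of the G-SDDE}\label{sec:3}

\begin{definition}[G-relaxed control]
The set $\cR$ consists of the $(\widehat\cF_t)$-progressive processes $\mu$ whose values are probability measures on $\A^2$. The state and the cost $J(\mu)$ are obtained by integrating $b,\gamma,\cL$ against $\mu_t(d\xi)$ in \eqref{eq:state} and \eqref{eq:cost}. Let $\mu^1_t,\mu^2_t$ be the marginals of $\mu_t$, and put $\mu_t=\delta_{(\xi_*,\xi_*)}$ for $t<0$. We call $\mu$ \emph{compatible}, and write $\mu\in\cR_c$, if on every path
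\begin{equation}\label{eq:comp}
\mu^2_t=\mu^1_{t-\tau}\quad\text{for a.e. }t\in[0,T].
\end{equation}
\end{definition}

The map $u\mapsto\delta_{(u(t),u(t-\tau))}$ embeds $\cU$ in $\cR_c$.

We record the control and the volatility in one measure. Let $V$ be the set of measures $\Lambda=\Lambda_t(d\xi,da)\,dt$ on $[0,T]\times\A^2\times\Sigma$, where the $\Lambda_t$ are probability measures whose $\A^2$-marginals satisfy \eqref{eq:comp}. These constraints are weakly closed, so $V$ is compact and metrizable. The map $\Lambda\mapsto\int g\,d\Lambda$ is continuous whenever $g$ is bounded, Borel, and continuous in $(\xi,a)$, because continuous functions are dense in $L^1([0,T];C(\A^2\times\Sigma))$. Each $\mu\in\cR_c$ defines a random element of $V$,
\[
\Lambda^\mu=\mu_t(d\xi)\,\delta_{\hat a_t}(da)\,dt .
\]

An \emph{admissible pair} on a filtered probability space consists of a continuous martingale $B$ with $B_0=0$ and a random element $\Lambda$ of $V$, whose restrictions to $[0,t]$ are adapted, such that $\langle B\rangle_t=\int_0^t\!\int a\,d\Lambda$. For such a pair, Picard iteration gives a unique solution of
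\begin{equation}\label{eq:relaxed}
X(t)=\eta(0)+\int_0^t\!\!\int(b+\gamma a)(s,Z(s),\xi)\,d\Lambda+\int_0^t\sigma(s,Z(s))\,dB_s
\end{equation}
with $X=\eta$ on $[-\tau,0]$. Its random cost is
\[
\chi=\int_0^T\!\!\int\cL(s,Z(s),\xi)\,d\Lambda+\Psi(X(T)).
\]
For $\mu\in\cR_c$, the pair $(B,\Lambda^\mu)$ is admissible under each $\PP\in\cP$, and $J(\mu)=\sup_\PP E^\PP[\chi]$.

Let $\overline\Omega=\{\omega\in C([0,T];\R^m):\omega(0)=0\}\times V$, with coordinates $(B,\Lambda)$. For $s<t$, define the \emph{past} and the \emph{new noise} by
\[
\zeta_s=(B,\Lambda)|_{[0,s]},\qquad
W_{s,t}=\big((B_r-B_s)_{r\in[s,t]},\ \Lambda(dr,\A^2,da)|_{[s,t]}\big).
\]
Both are continuous maps into Polish spaces. On $\Omega$ we define $W_{s,t}$ in the same way, with $\delta_{\hat a_r}(da)\,dr$ as its second component.

Let $\cM$ be the set of laws on $\overline\Omega$ under which $(B,\Lambda)$ is admissible for the filtration generated by $\zeta$. This set is weakly compact. Indeed, the bound $E|B_t-B_s|^4\le C|t-s|^2$ gives tightness. By uniform integrability, it also shows that the martingale properties of $B_t$ and $B_tB_t^*-\int_0^t\!\int a\,d\Lambda$ pass to weak limits.

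\begin{definition}[Weak G-relaxed control]
A weak control is a nonempty set $\cQ\subset\cM$ such that $E^\cQ=\sup_{\QQ\in\cQ}E^\QQ$ satisfies
\begin{equation}\label{eq:indep}
E^\cQ[\varphi(\zeta_s,W_{s,t})]=E^\cQ[\bar\varphi(\zeta_s)],
\qquad\text{where }\bar\varphi(p)=\hE[\varphi(p,W_{s,t})],
\end{equation}
for all $0\le s<t\le T$ and all bounded continuous $\varphi$. Its cost is $J(\cQ)=\sup_{\QQ\in\cQ}E^\QQ[\chi]$. The set of weak controls is denoted by $\cW$.
\end{definition}

Condition \eqref{eq:indep} says that the new noise has the same distribution as under $\hE$ and is independent, in Peng's sense, of the past noise and control. In particular, $B$ is a G-Brownian motion under $E^\cQ$. When $\Sigma=\{I\}$, the singletons $\cQ=\{\QQ\}$ are the classical weak relaxed controls. Note that $\bar\varphi$ is bounded and continuous, since the laws of $W_{s,t}$ are tight.

\begin{lemma}[Independence]\label{lem:indep}
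Let $Y$ be a $\cG_s$-measurable variable on $\Omega$ with values in a Polish space. Then $\hE[\varphi(Y,W_{s,t})]=\hE[\bar\varphi(Y)]$ for all bounded continuous $\varphi$.
\end{lemma}

\begin{proof}
Under all laws in $\cP$, the variable $W_{s,t}$ is almost surely one fixed Borel function of $B_{s+\cdot}-B_s$. Fix $\PP\in\cP$ and take $Y^\PP$ from Remark \ref{rem:version}. Conditioning on $\cF_s$ gives $E^\PP[\varphi(Y,W_{s,t})]\le E^\PP[\bar\varphi(Y)]$.

For the converse, let $(\lambda_i)$ be a weakly dense sequence in the set of laws of $W_{s,t}$ under $\cP$. Given $\varepsilon>0$, let $i(p)$ be the first index with $\int\varphi(p,\cdot)\,d\lambda_i>\bar\varphi(p)-\varepsilon$. Pasting gives $\PP'\in\cP$, equal to $\PP$ on $\cF_s$, under which $W_{s,t}$ has conditional law $\lambda_{i(Y^\PP)}$. Hence $E^{\PP'}[\varphi(Y,W_{s,t})]\ge E^\PP[\bar\varphi(Y)]-\varepsilon$.
\end{proof}

\section{Approximation and existence of a weak G-relaxed optimal control}\label{sec:4}

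We use grids $t_k=kh\wedge T$, $0\le k\le N=\lceil T/h\rceil$, where $h=\tau/l$ and $l$ is a positive integer. Let $H$ be the Hilbert space of maps $\R^{2n}\to\R^{n+1}$ that are square integrable for the standard Gaussian measure. Put $f=(b+\gamma a,\cL)$ and
\[
\Phi^\Lambda_t(z)=\int_0^t\!\!\int f(s,z,\xi,a)\,d\Lambda,\qquad
d(\Lambda,\Lambda')=\sup_{t\le T}\|\Phi_t^\Lambda-\Phi_t^{\Lambda'}\|_H .
\]
The function $\Phi^\Lambda_t(z)$ is bounded, continuous in $\Lambda$, and Lipschitz in $(t,z)$ uniformly in $\Lambda$. Hence $d$ is continuous on $V\times V$, and $d(\Lambda,\Lambda')=0$ implies that $\Phi^\Lambda=\Phi^{\Lambda'}$ everywhere.

\begin{lemma}[Stability]\label{lem:euler}
For each $\varepsilon>0$ there are $F\in C_b(\overline\Omega)$ and $\delta>0$ such that:
\begin{description}
\item[$(i)$] $E|\chi-F(B,\Lambda)|\le\varepsilon$ for every admissible pair;
\item[$(ii)$] $\hE|F(B,\Lambda)-F(B,\Lambda')|\le\varepsilon$ for all $\widehat\cF_T$-measurable $\Lambda,\Lambda':\Omega\to V$ with $d(\Lambda,\Lambda')\le\delta$ on every path.
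\end{description}
\end{lemma}

\begin{proof}
$(i)$ We take the cost of the Euler scheme. Let $\sigma_k(z)$ be the mean of $\sigma(\cdot,z)$ over $[t_k,t_{k+1}]$. Put $x_k=\eta(kh)$ for $-l\le k\le0$, $z_k=(x_k,x_{k-l})$, and
\begin{align*}
x_{k+1}&=x_k+\int_{t_k}^{t_{k+1}}\!\!\int(b+\gamma a)(s,z_k,\xi)\,d\Lambda+\sigma_k(z_k)(B_{t_{k+1}}-B_{t_k}),\\
F&=\sum_{k<N}\int_{t_k}^{t_{k+1}}\!\!\int\cL(s,z_k,\xi)\,d\Lambda+\Psi(x_N).
\end{align*}
Then $F\in C_b(\overline\Omega)$, and $F$ depends on $\Lambda$ only through $\Phi^\Lambda$. Below, $C$ depends only on the data. Set
\[
r_h=\sum_{k<N}\int_{t_k}^{t_{k+1}}E\big[|Z(s)-Z(t_k)|^2+|\sigma(s,Z(s))-\sigma_k(Z(s))|^2\big]ds .
\]
The coefficients are bounded, so $E|X(t)-X(s)|^2\le C|t-s|$ on $[0,T]$. Write $\operatorname{osc}_h$ for the modulus of continuity in time. By Chebyshev's inequality, for every $R>0$,
\[
r_h\le C\big(h+(\operatorname{osc}_h\eta)^2+R^{-2}\big)+\sum_{k<N}\int_{t_k}^{t_{k+1}}\sup_{|z|\le R}|\sigma(s,z)-\sigma_k(z)|^2ds .
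\]
The last sum tends to $0$ with $h$, because block averages converge in the space $L^2([0,T];C(\{|z|\le R\}))$. Thus $r_h\to0$ uniformly over admissible pairs.

Let $e_k=\max_{0\le j\le k}E|X(t_j)-x_j|^2$. Subtract the scheme from \eqref{eq:relaxed}, and use the Cauchy--Schwarz inequality, It\^o's isometry and $(A_1)$. This gives $e_k\le Cr_h+Ch\sum_{j<k}e_j$, so $e_N\le Cr_h$ by Gronwall's lemma. By $(A_2)$, $E|\chi-F|\le C\sqrt{r_h}$, which is at most $\varepsilon$ for small $h$.

$(ii)$ By tightness, choose a compact set $K$ of paths on $[0,T]$ such that $2\|F\|_\infty\PP(B\notin K)\le\varepsilon/2$ for all $\PP\in\cP$. The continuous function $d$ is positive on the compact set
\[
\{(\omega,\Lambda,\Lambda')\in K\times V^2:|F(\omega,\Lambda)-F(\omega,\Lambda')|\ge\varepsilon/2\}.
\]
Take $\delta>0$ such that $d>\delta$ on this set.
\end{proof}

The approximation by strict controls requires one of two conditions. Both allow a delayed state in $b,\gamma,\sigma$ and $\cL$.
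\begin{description}
\item[$(H_1)$] $\gamma$ does not depend on $\xi$.
\item[$(H_2)$] $b,\gamma,\cL$ do not depend on $\xi_2$.
\end{description}
Call $\Lambda:\Omega\to V$ \emph{$h$-adapted} if it has the form $\mu_t(d\xi)\delta_{\hat a_t}(da)\,dt$ on every path and its restriction to $[0,t_k]$ is $\widehat\cF_{t_k}$-measurable for each $k$. Such a $\Lambda$ may look ahead to the next grid point.

Under $(H_1)$ we shall use the position of $t$ in its block as a source of randomness. This is a familiar form of chattering; see \cite{Ko} for a recent treatment. Under $(H_2)$ we shall use the steering rule of Blackwell \cite{Bl} and of Krasovskii and Subbotin \cite{KS}.

\begin{lemma}[Pathwise chattering]\label{lem:chatter}
Assume $(H_1)$ or $(H_2)$, and let $\delta>0$. If $h$ is small enough, then for every $h$-adapted $\Lambda$ there is $u\in\cU$ with $d(\Lambda,\Lambda^u)\le\delta$ on every path.
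\end{lemma}

\begin{proof}
\emph{Case $(H_1)$.} There is a Borel map $\kappa$ with the following property. If $\nu$ is a law on $\A^2$, $Y$ has law $\nu^2$, and $U$ is uniform on $[0,1]$ and independent of $Y$, then $(\kappa(\nu,Y,U),Y)$ has law $\nu$. To obtain it, take a version of $\nu(d\xi_1\,|\,\xi_2)$ that is jointly Borel in $(\nu,\xi_2)$, and represent this kernel as a Borel function of a uniform variable \cite[Lemma 4.22]{Ka}.

For $k<N$, put $\nu_k=h^{-1}\int_{(k-1)h}^{kh}\mu_s\,ds$. By \eqref{eq:comp}, $\nu_k^2=\nu_{k-l}^1$. Let $U_1,U_2,\dots$ be independent uniform variables on the probability space $([0,1),dr)$. Set $\theta_k\equiv\xi_*$ for $k\le0$, and
\[
\theta_k(r)=\kappa(\nu_k,\theta_{k-l}(r),U_k(r))\quad(1\le k<N),\qquad u(kh+rh)=\theta_k(r),
\]
with $u(T)=\xi_*$. Since $\nu_k$ is $\widehat\cF_{t_k}$-measurable, $u\in\cU$. For each fixed path, induction shows that $(\theta_k,\theta_{k-l})$ has law $\nu_k$ under $dr$. So on each full block after the first, $(u(t),u(t-\tau))$ has exactly the occupation measure that $\mu$ had on the preceding block. Up to any time $t$, at most two blocks of each control are unmatched. Therefore, for continuous $g:[0,T]\times\A^2\to H$,
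\[
\Big\|\int_0^t\Big(g(s,u(s),u(s-\tau))-\int g(s,\xi)\mu_s(d\xi)\Big)ds\Big\|_H\le2T\operatorname{osc}_hg+4h\|g\|_\infty .
\]
The $\gamma$ terms cancel in $\Phi^{\Lambda^u}-\Phi^\Lambda$. Choose a continuous $g$ within $\delta/4$ of $(b,\cL)$ in $L^1([0,T];C(\A^2;H))$. Then $d(\Lambda,\Lambda^u)\le\delta$ as soon as the right-hand side above is at most $\delta/2$.

\emph{Case $(H_2)$.} Put $g_t(\xi_1)=f(t,\cdot,\xi_1,\hat a_t)\in H$, and let $M=\sup|f|$. We construct $u$ block by block, together with
\[
D_t=\Phi^{\Lambda^u}_t-\Phi^\Lambda_t=\int_0^t\Big(g_s(u(s))-\int g_s\,d\mu^1_s\Big)ds .
\]
For $t\in[t_k,t_{k+1})$, let $u(t)$ minimize the continuous function $\langle D_{t_k},g_t(\cdot)\rangle_H$ on $\A$. Since $D_{t_k}$ is $\widehat\cF_{t_k}$-measurable, Lemma \ref{lem:select} with $S=C(\A)$ gives a progressive choice. A minimum is at most an average, so $\langle D_{t_k},D_t-D_{t_k}\rangle_H\le0$. Thus
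\[
\|D_t\|_H^2\le\|D_{t_k}\|_H^2+4M^2(t-t_k)^2,\qquad t\in[t_k,t_{k+1}].
\]
Summing over the blocks gives $d(\Lambda,\Lambda^u)\le2M\sqrt{Th}$.
\end{proof}

For $\Lambda=\Lambda^\mu$ with $\mu\in\cR_c$, the two lemmas give $u\in\cU$ with $J(u)\le J(\mu)+3\varepsilon$. This already proves that $\inf_\cU J=\inf_{\cR_c}J$ under $(H_1)$ or $(H_2)$. We now come to the complete result.

\begin{theorem}\label{thm:main}
Assume $(A_1)$--$(A_3)$.
\begin{description}
\item[$(i)$] There is a weak G-relaxed control $\widehat\cQ\in\cW$ with $J(\widehat\cQ)=\min_{\cQ\in\cW}J(\cQ)$.
\item[$(ii)$] If $(H_1)$ or $(H_2)$ holds, then
\[
\inf_{u\in\cU}J(u)=\inf_{\mu\in\cR_c}J(\mu)=J(\widehat\cQ).
\]
Under $(H_2)$, this value also equals $\inf_{\mu\in\cR}J(\mu)$.
\end{description}
\end{theorem}

\begin{proof}
For $\mu\in\cR_c$, let $\cQ^\mu\subset\cM$ be the set of laws of $(B,\Lambda^\mu)$ under $\PP\in\cP$. The restriction of $(B,\Lambda^\mu)$ to $[0,s]$ is $\cG_s$-measurable, since $\Lambda^\mu$ has no mass at time $s$. So $\cQ^\mu\in\cW$ by Lemma \ref{lem:indep}. By Lemma \ref{lem:euler}$(i)$, $E[\chi]$ depends only on the law of the admissible pair, so $J(\cQ^\mu)=J(\mu)$. Hence $\cW$ is nonempty and
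\begin{equation}\label{eq:easy}
\inf_\cW J\le\inf_{\cR_c}J\le\inf_\cU J .
\end{equation}

$(i)$ By Lemma \ref{lem:euler}$(i)$, the map $\QQ\mapsto E^\QQ[\chi]$ is a uniform limit of continuous functions on $\cM$, so it is continuous. Let $(\cQ_j)$ be a minimizing sequence in $\cW$. Since $\cM$ is compact and metrizable, the closures of the $\cQ_j$ converge along a subsequence, in the Hausdorff metric, to a nonempty compact set $\widehat\cQ\subset\cM$. Along this subsequence, $\sup_{\cQ_j}I\to\sup_{\widehat\cQ}I$ for every continuous $I:\cM\to\R$. The cost and both sides of \eqref{eq:indep} are suprema of this kind. Thus $\widehat\cQ\in\cW$ and $J(\widehat\cQ)=\inf_\cW J$.

$(ii)$ Fix $\cQ\in\cW$ and $\varepsilon>0$. Take $F$ and $\delta$ from Lemma \ref{lem:euler}, and then $h$ from Lemma \ref{lem:chatter}. It suffices to find an $h$-adapted $\Lambda$ with
\begin{equation}\label{eq:goal}
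\hE[F(B,\Lambda)]\le E^\cQ[F].
\end{equation}
Indeed, the strict control given by Lemma \ref{lem:chatter} then satisfies
\[
J(u)\le\hE[F(B,\Lambda^u)]+\varepsilon\le\hE[F(B,\Lambda)]+2\varepsilon\le J(\cQ)+3\varepsilon,
\]
so that equality holds throughout \eqref{eq:easy}.

Write $W_k=W_{t_k,t_{k+1}}$, and let $S_k=\zeta_{t_k}(\overline\Omega)$ be the set of pasts at time $t_k$. Thus $S_0$ is a point and $S_N=\overline\Omega$. For $p\in S_k$ and a value $w$ of $W_k$, let $\Gamma_k(p,w)$ be the set of $p'\in S_{k+1}$ with past $p$ and new noise $w$. This set is nonempty: if $\alpha_t(da)\,dt$ is the second component of $w$, continue the measure in $p$ by $\delta_{\xi_*}(d\xi_1)\mu^1_{t-\tau}(d\xi_2)\alpha_t(da)\,dt$, with $\alpha$ arbitrary after $t_{k+1}$. The graph of $\Gamma_k$ is closed. The path in $p'$ is a continuous function of $(p,w)$, and the measure in $p'$ lies in a fixed compact set. Define backwards
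\[
v_N=F,\qquad\varphi_k(p,w)=\min_{p'\in\Gamma_k(p,w)}v_{k+1}(p'),\qquad v_k(p)=\hE[\varphi_k(p,W_k)].
\]
By Lemma \ref{lem:select} and Fatou's lemma under each $\PP$, these functions are bounded and lower semicontinuous, and there are Borel minimizers $\pi_k(p,w)$.

Identity \eqref{eq:indep} and Lemma \ref{lem:indep} remain true for bounded lower semicontinuous $\varphi$. Such a function is an increasing limit of bounded continuous ones, and increasing limits commute with suprema and integrals. Consequently
\[
E^\cQ[v_{k+1}(\zeta_{t_{k+1}})]\ge E^\cQ[\varphi_k(\zeta_{t_k},W_k)]=E^\cQ[v_k(\zeta_{t_k})],
\]
and so $E^\cQ[F]\ge v_0$.

On $\Omega$, let $p_0$ be the point of $S_0$, and put $p_{k+1}=\pi_k(p_k,W_k)$. Each $p_k$ is $\cF_{t_k}$-measurable, so $p_N=(B,\Lambda)$ with $\Lambda$ $h$-adapted. By Lemma \ref{lem:indep},
\[
\hE[v_{k+1}(p_{k+1})]=\hE[\varphi_k(p_k,W_k)]=\hE[v_k(p_k)].
\]
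Hence $\hE[F(B,\Lambda)]=v_0$, which proves \eqref{eq:goal}.

Finally, under $(H_2)$ any $\mu\in\cR$ has the same cost as the compatible control $\mu^1_t\otimes\mu^1_{t-\tau}$.
\end{proof}

\begin{remark}
One may also read the chattering lemma of \cite{KE} as treating the pair $(u(t),u(t-\tau))$ as one unconstrained control. This is case $(H_2)$ with action space $\A^2$. In that reading the equality of values holds for all data satisfying $(A_1)$--$(A_3)$, although attainment in $\cR$ still fails. The strict control built under $(H_2)$ observes $\hat a_t$. It is progressive, but we do not claim that it belongs to $M^2_G(0,T)$.
\end{remark}

\section{Counterexamples}\label{sec:5}

Two of the amendments have elementary reasons. Without $(A_3)$, take $\A=[0,1]$, $\Psi=0$ and $\cL=\xi_1+\mathbf 1_{\{\xi_1=0\}}$. Every control, weak or not, has positive cost, while the infimum is $0$. Without \eqref{eq:comp}, take $\A=\{-1,1\}$, $\gamma=0$, $\Psi=0$ and $\cL=\xi_1-\xi_2$. The running cost of a strict control telescopes to at least $-2\tau$, while $\delta_{(-1,1)}$ costs $-2T$.

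The other two obstructions are less evident. Both examples below have $m=1$, $\eta=0$ and jointly continuous data satisfying $(A_1)$--$(A_3)$. Neither depends on the values of the control before time $0$.

\subsection{The strict and relaxed values can differ}

\begin{proposition}\label{prop:gap}
Let $n=1$, $\Sigma=[1,3]$, $\A=\{-1,1\}$, $\tau=2$ and $T=3$. Consider
\[
dX(t)=(t-2)^+u(t-2)\,\big(d\langle B\rangle_t-2\,dt\big),\qquad\cL=0,\qquad\Psi(x)=|x|\wedge1 .
\]
Then $J(u)\ge\frac12$ for every $u\in\cU$, while $J(\mu)=0$ for a deterministic $\mu\in\cR_c$.
\end{proposition}

\begin{proof}
Let $\mu^1_t$ be uniform on $\A$ for $t\ge0$, and let $\mu_t=\mu^1_t\otimes\mu^1_{t-2}$. Then $X\equiv0$ and $J(\mu)=0$.

Now let $u\in\cU$. Its restriction to $[0,1]$ is a $\cG_2$-measurable element of $L^2([0,1];\A)$. Take its $\cF_2$-measurable version from Remark \ref{rem:version}, with $\PP$ the Wiener measure. Follow $\PP$ up to time $2$. Then continue, conditionally on $\cF_2$, by a Gaussian martingale with variance rate $2+u(t-2)\in\{1,3\}$ on $[2,3]$ and rate $1$ afterwards. The resulting law belongs to $\cP$ by pasting. Under it, almost surely,
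\[
X(3)=\int_2^3(t-2)\,u(t-2)^2\,dt=\tfrac12 .\qedhere
\]
\end{proof}

\subsection{An adapted minimizer need not exist}

The next example is in the spirit of Tsirelson's equation \cite{Ts}. Wang and Zhang \cite{WZ} used Tsirelson's path-dependent drift to build a control problem without a strong optimizer. Cox and Robinson \cite{CR} found planar equations, arising in control, whose angle is not determined by the driving noise. We use the same phenomenon, with bounded Lipschitz data that depend only on time and on the current state and action.

\begin{proposition}\label{prop:nomin}
Let $1\in\Sigma$, $T=1$ and $0<\tau<1$. Identify $\R^3$ with $\mathbb C\times\R$, and let $\A=\{w\in\mathbb C:|w|\le3\}$. Consider the state $X=(Y,B)$ with $dY_t=u(t)\,dt$, and the costs $\Psi=0$ and
\[
\cL(t,(y,\beta),\xi_1)=1\wedge\Big(\big||y|-t^2\big|+\big|t^2\xi_1-(2t+i\sin\beta)y\big|\Big).
\]
Then $\inf_\cU J=0$, but $J(\mu)>0$ for every $\mu\in\cR$.
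\end{proposition}

\begin{proof}
The function $\cL$ is Lipschitz, since it is locally Lipschitz and equals $1$ for $|y|\ge2$. For $0<\varepsilon<1$, put
\[
\vartheta_t=\int_\varepsilon^{t\vee\varepsilon}\frac{\sin B_s}{s^2}\,ds,\qquad
u(t)=\big(2t+i\mathbf 1_{\{t\ge\varepsilon\}}\sin B_t\big)e^{i\vartheta_t}.
\]
Then $u\in\cU$ and $Y_t=t^2e^{i\vartheta_t}$. The running cost vanishes on $[\varepsilon,1]$, so $J(u)\le\varepsilon$.

Suppose that $J(\mu)=0$ for some $\mu\in\cR$. We work under the Wiener measure, which belongs to $\cP$. Almost surely, $|Y_t|=t^2$ for all $t$, and $t^2Y_t'=(2t+i\sin B_t)Y_t$ for a.e.\ $t$. Solving this equation gives
\begin{equation}\label{eq:angle}
Y_1=\varepsilon^{-2}Y_\varepsilon\exp\Big(i\int_\varepsilon^1\frac{\sin B_t}{t^2}\,dt\Big)\quad\text{a.s.}
\end{equation}
By Remark \ref{rem:version}, we may take $Y_1$ Borel and $Y_\varepsilon$ $\cF_\varepsilon$-measurable.

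Choose a smooth $\phi$ supported in $(1,2)$ with $\int_1^2\phi(s)s^{-2}ds=\pi$. For $\varepsilon=1/j$ with $j\ge2$, put $k_\varepsilon(t)=\varepsilon\phi(t/\varepsilon)$. By the Cameron--Martin theorem, \eqref{eq:angle} also holds almost surely at the shifted path $B+k_\varepsilon$. The shift vanishes on $[0,\varepsilon]$, so it does not change $Y_\varepsilon$. Hence, almost surely as $j\to\infty$,
\[
\frac{Y_1(B+k_\varepsilon)}{Y_1(B)}
=\exp\Big(i\int_1^2\frac{\sin(B_{\varepsilon s}+\varepsilon\phi(s))-\sin B_{\varepsilon s}}{\varepsilon s^2}\,ds\Big)\longrightarrow e^{i\pi}=-1 .
\]

On the other hand, $g(B+k_\varepsilon)\to g(B)$ in $L^1$ for every bounded Borel $g$. This is clear for continuous $g$. It extends to Borel $g$ by approximation in $L^2$, because the Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
E|g(B+k_\varepsilon)|\le\exp\Big(\frac\varepsilon2\int_1^2\phi'(s)^2ds\Big)\big(E|g(B)|^2\big)^{1/2}.
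\]
Taking $g=Y_1$ yields $Y_1=-Y_1$ almost surely, which contradicts $|Y_1|=1$.
\end{proof}

This example satisfies both $(H_1)$ and $(H_2)$. By Theorem \ref{thm:main}, its value $0$ is attained in $\cW$, although it is not attained in $\cR$.

\end{document}
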